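# Existence of Robust Mittag-Leffler Observers for Fractional Nonlinear Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a nonlinear system $\mathcal Dx=f(x,u)$, $y=h(x)$ of order $0<\alpha<1$ has a robust Mittag-Leffler observer, for both the Atangana-Baleanu and the Caputo derivative. We assume that $f$ and $h$ are $C^1$ and Lipschitz, that the state stays near a compact set, and that the inputs form a compact translation-invariant family. In the Atangana-Baleanu case, the Lipschitz constant of $f$ must be less than $B(\alpha)/(1-\alpha)$. A finite-dimensional observer with auxiliary states, Mittag-Leffler convergence and a linear gain from small disturbances exists if and only if the infinite past of the input and output determines the trajectories in the compact set and their bounded first variations. For smooth systems with uniformly smooth inputs, an arbitrarily small change of the sensor achieves this condition whenever the constant trajectories satisfy it. For smooth systems without inputs, any one coordinate suffices for a generic vector field, and we find the exact number of sensors needed when there are finitely many equilibria.

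## 1. Introduction

A fractional-order model describes a process whose present behavior depends on its whole history. The Caputo derivative weights this history by a power law, and the derivative of Atangana and Baleanu [2] weights it by a Mittag-Leffler function. In both cases the past fades algebraically, and Mittag-Leffler stability [3] takes the place of exponential stability.

For linear fractional systems, observability is decided by the Kalman matrix [4]. For nonlinear systems, the literature offers sufficient conditions for observability [5] and designs for particular classes, based on matrix inequalities or one-sided Lipschitz bounds [6, 7]. Martínez-Fuentes and Martínez-Guerra introduced Mittag-Leffler observers in [8, 9]. Martínez-Fuentes and Delfín-Prieto [1] posed the estimation problem for a general nonlinear system with Mittag-Leffler kernel. They proposed observers for linear systems, for triangular systems, and for systems whose unmeasured nonlinearity is small.

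The integer-order theory goes much further. The observer of Kazantzis and Kravaris [10] exists whenever past outputs distinguish states [11], and observability of the linearization yields exponential convergence [12]. Observability is also a generic property [13, 14, 15].

These results rest on changes of coordinates and on counting dimensions in a finite-dimensional phase space. Neither tool is available in the fractional case. The chain rule fails, and a fractional equation does not in general define a dynamical system on $\mathbb R^n$ [16]. The infinite-dimensional Takens theorem of [17] assumes an invariant set of finite box dimension, and we have no such bound here. We know of no earlier necessary and sufficient condition, and no genericity theorem, for observers of general nonlinear fractional systems.

This paper supplies both, on compact sets and under the assumptions of Section 3. Theorem 5.1 characterizes the systems that have a robust Mittag-Leffler observer. It also shows that if any causal algorithm estimates the state robustly, however slowly it converges, then finitely many fractional equations do so at the rate $t^{-\alpha}$. Theorem 6.1 shows that, for smooth systems and uniformly smooth inputs, only constant trajectories can obstruct observation in a way that survives perturbation. Unlike the definition in [1], ours allows the observer to have more than $n$ states.

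Several ideas are borrowed. Filtering the output and applying a static map goes back to [10, 11, 18]. Combining a rough global estimate with an accurate local one is the principle of [19, 20]. The comparison of metric entropies in Section 6 is in the tradition of [21].

## 2. Fractional Derivatives and Mittag-Leffler Filters

In this section we put both derivatives in a common form. Throughout, $0<\alpha<1$, $I^\alpha$ is the Riemann-Liouville integral, and $E_\alpha$ is the Mittag-Leffler function. The letter $C$ denotes constants that may change from line to line. We write
$$(p*g)(t)=\int_0^\infty p(s)g(t-s)\,ds,$$
where a function given only from some initial time onward is extended by zero to the left.

**Definition 2.1.** For the Atangana-Baleanu derivative in the Caputo sense (ABC), with normalization $B(\alpha)>0$, put $a=(1-\alpha)/B(\alpha)$ and $\beta=\alpha/B(\alpha)$. For the Caputo derivative put $a=0$ and $\beta=1$. For continuous $x,g$ on $[0,T]$, the equation $\mathcal Dx=g$ with initial value $x_0$ means
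$$x=x_0+ag+\beta I^\alpha g.\tag{2.1}$$

**Remark 2.1.** Classical solutions satisfy (2.1). In the ABC case they exist only if $g(0)=0$ [22]. Formula (2.1), which is what the Laplace transform method produces, avoids this restriction by allowing $x(0)=x_0+ag(0)$ to differ from $x_0$.

For $\kappa>0$ let
$$\mu=\frac{\beta\kappa}{1+a\kappa},\qquad m_\kappa(t)=-\frac d{dt}E_\alpha(-\mu t^\alpha).$$
The following facts are standard [23]. The function $m_\kappa$ is a probability density on $(0,\infty)$ with Laplace transform $\mu/(s^\alpha+\mu)$. Moreover,
$$m_\kappa(t)=\int_0^\infty e^{-\theta t}w_\kappa(\theta)\,d\theta\quad\text{with }w_\kappa>0,\tag{2.2}$$
$$m_\kappa(t)\asymp t^{\alpha-1}(1+t)^{-2\alpha},\qquad E_\alpha(-\mu t^\alpha)\asymp(1+t)^{-\alpha}.\tag{2.3}$$
We abbreviate
$$m=m_1,\qquad E(t)=E_\alpha\Big(-\frac{\beta t^\alpha}{1+a}\Big)=\int_t^\infty m,\qquad Rg=\frac{ag+m*g}{1+a}.$$

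**Lemma 2.1.** *The solution of $\mathcal Dw=\kappa(g-w)$ with initial value $w_0$ is given by*
$$(1+a\kappa)w=a\kappa g+m_\kappa*g+E_\alpha(-\mu t^\alpha)w_0.$$
*In particular, (2.1) is equivalent to $x=R(x+g)+Ex_0/(1+a)$.*

**Proof.** With $\zeta=(1+a\kappa)w-a\kappa g$, the equation becomes $\zeta=w_0+\mu I^\alpha(g-\zeta)$. Its unique solution is $m_\kappa*g+E_\alpha(-\mu t^\alpha)w_0$. For the last assertion, take $\kappa=1$ and replace $g$ by $x+g$. ∎

**Lemma 2.2.**

*(a) One has $m_\kappa\le C_\kappa m$, $\ m*m\le Cm$, $\ m*E\le CE$, and $t^j|m^{(j)}(t)|\le C_jm(t)$.*

*(b) Let $0\le q<1$. If $v\ge0$ is continuous and $v\le qv+C\,m*v+c$ on $[0,T]$, then $v\le C'c$, with $C'$ independent of $v$ and $c$.*

*(c) Let $0\le q<1$. A map $\mathcal F$ of $C([0,T],\mathbb R^n)$ into itself has a unique fixed point if, pointwise, $|\mathcal Fv-\mathcal F\bar v|\le q|v-\bar v|+C\,m*|v-\bar v|$.*

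**Proof.** The first three bounds follow from (2.3), splitting the convolutions at $t/2$. By (2.2), $t^j|m^{(j)}(t)|\le C_jm(t/2)$, which gives the fourth. For (b) and (c), use the norm $\sup e^{-\gamma t}|v(t)|$ with $\gamma$ so large that $q+C\widehat m(\gamma)<1$. ∎

**Definition 2.2.** A *balanced kernel* is a finite sum $p=\sum c_im_{\kappa_i}$ with $\sum c_i\kappa_i=0$.

Suppose that $\mathcal Dw_i=\kappa_i(g-w_i)$ with zero initial values. For balanced $p$, Lemma 2.1 gives
$$p*g=\sum c_i(1+a\kappa_i)w_i.\tag{2.4}$$
Thus $p*g$ is a linear function of finitely many filter states, with no direct term in $g$.

**Lemma 2.3.** *The balanced kernels are dense in $L^1(0,\infty)$.*

**Proof.** Let $G\in L^\infty(0,\infty)$ annihilate every $m_\kappa$. For $\mu>0$ let $n_\mu$ have Laplace transform $1/(s^\alpha+\mu)$. The Neumann series shows that $\mu\mapsto n_\mu$ is real analytic with values in $L^1$. The integral $\int Gn_\mu$ vanishes on an interval of values of $\mu$, hence for all $\mu>0$. So $G$ annihilates all dilates of $n_1$.

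The Mellin transform
$$\int_0^\infty t^zn_1(t)\,dt=\frac{\Gamma(1+z/\alpha)\Gamma(1-z/\alpha)}{\Gamma(1-z)}$$
has no zero on the imaginary axis. Wiener's theorem says that the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\mathbb R)$. Applied in the variable $\log t$, it gives $G=0$. Hence the $m_\kappa$ span a dense subspace.

Finally, any sum $\sum c_im_{\kappa_i}$ becomes balanced after subtracting $\kappa^{-1}(\sum c_i\kappa_i)m_\kappa$. The norm of this term tends to zero as $\kappa\to\infty$. ∎

We also use the Paley-Wiener theorem [24, Ch. 2]. If $k\in L^1(0,\infty)$ is matrix valued and $\det(I-\widehat k(s))\ne0$ for $\operatorname{Re}s\ge0$, then $v\mapsto v-k*v$ has an inverse $v\mapsto v+k'*v$ with $k'\in L^1(0,\infty)$.

**Lemma 2.4.** *The operator $R$ is injective on bounded continuous functions on $(-\infty,0]$.*

**Proof.** If $a>0$, the Paley-Wiener theorem applies, because $\operatorname{Re}(a+\widehat m(s))>0$ for $\operatorname{Re}s\ge0$. If $a=0$, then $m_\kappa=\kappa m+(1-\kappa)m_\kappa*m$. So $m*g=0$ implies $m_\kappa*g=0$ for all $\kappa$, and Lemma 2.3 gives $g=0$. ∎

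For bounded continuous functions on $(-\infty,0]$, we define $\mathcal Dx=g$ to mean $x=R(x+g)$. By Lemma 2.4, $x$ determines $g$. Constants have derivative zero.

## 3. On Fractional-Order Nonlinear Systems and Observability from the Past

We consider the system
$$\mathcal Dx=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^{n_u},\ y\in\mathbb R^{n_y},\tag{3.1}$$
together with a compact set $\Omega\subset\mathbb R^n$. The following assumptions hold in the rest of the paper.

**(A1)** The inputs belong to a translation-invariant set $\mathcal U\subset C(\mathbb R,\mathbb R^{n_u})$ that is compact for locally uniform convergence. Their values then lie in a compact set $U$.

**(A2)** The maps $f$ and $h$ are $C^1$, and $h$ is Lipschitz. For $u\in U$, the map $f(\cdot,u)$ has Lipschitz constant $L$, where $aL<1$.

For instance, $\mathcal U$ may consist of all inputs with given bounds on amplitude and slope. In the Caputo case, any $C^1$ system satisfies (A2) after a cutoff outside a neighborhood of $\Omega$. In the ABC case, $aL<1$ makes (3.1) uniquely solvable. The same inequality is needed for the growth bound in [1, Theorem 3.1].

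Put
$$\psi(x,u)=x+f(x,u),\qquad q=\frac{a(1+L)}{1+a}<1.$$

**Definition 3.1.** An *ancient trajectory* is a pair $\omega=(x,u)$ on $(-\infty,0]$ such that $u$ is the restriction of an input in $\mathcal U$, $x$ is continuous with values in $\Omega$, and $x=R\psi(x,u)$. We denote the set of these pairs by $\mathcal A$ and give it the topology of locally uniform convergence. We write
$$\Psi_\omega(t)=\psi_x(x(t),u(t)),\qquad H_\omega(t)=h'(x(t)).$$

**Definition 3.2.** System (3.1) is *observable from the past* on $\Omega$ if the following hold.

- **(O1)** If $(x,u),(\tilde x,u)\in\mathcal A$ and $h(x)\equiv h(\tilde x)$, then $x\equiv\tilde x$.
- **(O2)** If $\omega=(x,u)\in\mathcal A$, and $\xi$ is a bounded continuous solution of $\xi=R(\Psi_\omega\xi)$ on $(-\infty,0]$ with $H_\omega\xi\equiv0$, then $\xi\equiv0$.

The system is *observable at rest* if (O1) and (O2) hold whenever $x$ and $\tilde x$ are constant.

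The equation in (O2) is the variational equation $\mathcal D\xi=f_x(x,u)\xi$. Both $\mathcal A$ and these conditions are preserved by the shifts $\omega\mapsto\omega(t+\cdot)$ with $t\le0$.

**Lemma 3.1.** *Let $T_k\to\infty$, with $T_k=\infty$ allowed. Let $v_k$ be continuous and uniformly bounded on $(-T_k,0]$, and suppose that*
$$v_k=R[\Phi_k(\cdot,v_k)]+d_k.$$
*Assume that $\Phi_k(t,v)$ is continuous and $(1+L)$-Lipschitz in $v$, and that $\Phi_k(t,0)$ is uniformly bounded. Assume also that $\Phi_k\to\Phi$ and $d_k\to0$ locally uniformly. Then a subsequence of $v_k$ converges locally uniformly to a bounded solution of $v=R[\Phi(\cdot,v)]$ on $(-\infty,0]$. In particular, $\mathcal A$ is compact.*

**Proof.** Since $m\in L^1$, the functions $g_k=m*\Phi_k(\cdot,v_k)$ are bounded and equicontinuous. Pass to a subsequence along which they converge locally uniformly. The inequality
$$(1-q)|v_k-v_l|\le|\Phi_k(\cdot,v_l)-\Phi_l(\cdot,v_l)|+|g_k-g_l|+|d_k-d_l|$$
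shows that $v_k$ converges as well. Dominated convergence gives the limit equation. ∎

**Lemma 3.2.** *Observability from the past persists under perturbations of $(f,h)$ that are uniformly small together with their first derivatives in $x$. The same is true of observability at rest.*

**Proof.** Enlarge $L$ slightly. Suppose that $(f,h)$ is observable from the past and is a limit of systems $(f_k,h_k)$ that are not. We pass to subsequences as needed.

Suppose first that (O2) fails for $(f_k,h_k)$, with solutions $\xi_k$. Normalize and shift so that $\|\xi_k\|_\infty\le1$ and $|\xi_k(0)|\ge1/2$. Apply Lemma 3.1 to the trajectories and then to $\xi_k$. The limit violates (O2) for $(f,h)$.

Suppose next that (O1) fails, with $x_k\ne\tilde x_k$. Normalize and shift $\xi_k=(x_k-\tilde x_k)/\|x_k-\tilde x_k\|_\infty$ in the same way. The limits of $x_k$ and $\tilde x_k$ coincide, by (O1) for $(f,h)$. The function $\xi_k$ satisfies the equations in (O2), with the Jacobians averaged over the segment from $\tilde x_k(t)$ to $x_k(t)$. These averages converge locally uniformly to the Jacobians along the common limit. Again the limit of $\xi_k$ violates (O2).

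Limits of constant trajectories are constant, so the argument also proves the second assertion. ∎

**Remark 3.1.** An elementary calculation shows why we avoid changes of coordinates. Consider a Caputo system without input. Suppose that $S\in C^2$, $F\in C^1$, and $\mathcal D[S(x)]=F(x)$ along every solution. Comparing the coefficients of $t^\alpha$ and $t^{2\alpha}$ gives $F=S'f$ and
$$\Big(\frac1{\Gamma(1+2\alpha)}-\frac1{2\Gamma(1+\alpha)^2}\Big)S''(f,f)=0.$$
The factor vanishes at $\alpha=1$ and is positive for $0<\alpha<1$. So a transformation to an observer form must satisfy the additional equation $S''(f,f)=0$.

## 4. Some Useful Approximation Results

This section turns (O1) and (O2) into the two parts of an observer.

A *filter bank* is a finite list of balanced kernels $p$. Its output $Z(t)$ is the vector of all the signals $(p*(y,u))(t)$. For $\omega=(x,u)\in\mathcal A$, let $Z(\omega)$ be this output at time $0$, with $y=h(x)$.

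**Lemma 4.1.** *Assume (O1). For every continuous $F:\mathcal A\to\mathbb R^k$ and every $\delta>0$, there are a filter bank and a bounded Lipschitz map $\Theta$ such that $|\Theta(Z(\omega))-F(\omega)|<\delta$ on $\mathcal A$.*

**Proof.** The functions $\omega\mapsto(p*(h(x),u))(0)$ are continuous on the compact space $\mathcal A$. They separate its points, by Lemma 2.3 and (O1). By the Stone-Weierstrass theorem, polynomials in finitely many of them approximate $F$. Multiply the polynomial by a cutoff function. ∎

For bounded matrix functions $\Psi,H$ define
$$\mathcal T\xi=\big(\xi-R(\Psi\xi),\ H\xi\big).$$
Given balanced kernels $p_1,\dots,p_N$ and matrices $K_j=(K_j',K_j'')\in\mathbb R^{n\times(n+n_y)}$, we have
$$\frac{(m*(\Psi\xi))(0)}{1+a}-\sum_jK_j\,(p_j*\mathcal T\xi)(0)=\int_0^\infty k[K,\Psi,H](s)\,\xi(-s)\,ds,\tag{4.1}$$
where
$$k[K,\Psi,H](s)=\frac{m(s)\Psi(-s)}{1+a}-\sum_j\Big\{K_j'\big(p_j(s)I-(Rp_j)(s)\Psi(-s)\big)+K_j''p_j(s)H(-s)\Big\}.$$
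Fix the kernels and let $K,\Psi,H,\bar\Psi,\bar H$ range over bounded sets. Lemma 2.2 gives a constant $C_1$ such that
$$\begin{aligned}
|k[K,\Psi,H](s)|&\le C_1m(s),\\
|k[K,\Psi,H](s)-k[K,\bar\Psi,\bar H](s)|&\le C_1m(s)\big(|\Psi-\bar\Psi|+|H-\bar H|\big)(-s).
\end{aligned}\tag{4.2}$$

**Lemma 4.2.** *Assume (O1) and (O2). For every $\varepsilon>0$ there are balanced kernels $p_j$, a filter bank, and bounded Lipschitz maps $K_j$ such that*
$$\big\|k[K(Z(\omega)),\Psi_\omega,H_\omega]\big\|_{L^1}<\varepsilon\qquad\text{for all }\omega\in\mathcal A.$$

**Proof.** Fix $\omega$ and form $\mathcal T$ with $\Psi_\omega,H_\omega$. For a vector $c$ and a balanced kernel $p$, the functional $\xi\mapsto c^\top(p*\mathcal T\xi)(0)$ is represented by an element of $L^1((0,\infty),\mathbb R^n)$. We claim that these elements span a dense subspace.

Indeed, suppose that $\xi\in L^\infty$ annihilates them all. By Lemma 2.3, $\mathcal T\xi=0$ almost everywhere. The first component of this equation reads
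$$(I-af_x(x,u))\,\xi=m*(\Psi_\omega\xi).$$
The right side is continuous and $aL<1$, so $\xi$ has a continuous representative. Then $\xi=0$ by (O2), and the claim follows from the Hahn-Banach theorem.

Apply the claim to each row of $m(s)\Psi_\omega(-s)/(1+a)$. We obtain kernels $p_j$ and matrices $K_j$ with $\|k[K,\Psi_\omega,H_\omega]\|_{L^1}<\varepsilon/2$. By (4.2) and dominated convergence, the same choice works in a neighborhood of $\omega$.

Cover $\mathcal A$ by finitely many such neighborhoods and merge their lists of kernels. Since $k$ is affine in $K$, a partition of unity gives a continuous map $\omega\mapsto K(\omega)$ for which the bound $\varepsilon/2$ holds everywhere. Approximate this map by Lemma 4.1. ∎

## 5. Robust Mittag-Leffler Observers

We allow errors in the model, in the measurement and in the memory.

**Definition 5.1.** A *motion of size $(\rho,\sigma)$* on $[0,T]$ consists of an input $u\in\mathcal U$, a vector $x_0$, and continuous functions $x,y$ such that
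$$x=R\psi(x,u)+\frac{Ex_0}{1+a}+d,\qquad y=h(x)+\nu,\qquad |d|+|\nu|\le\rho E+\sigma.\tag{5.1}$$
It is *$(\rho_0,\sigma_0)$-admissible* if $|x_0|\le\rho_0$, $\rho\le\rho_0$, $\sigma\le\sigma_0$, and $\operatorname{dist}(x(t),\Omega)\le\sigma_0$ on $[0,T]$.

Exact solutions have size $(0,0)$. A disturbance $v$ added to $f$ gives $d=Rv$. An unknown bounded history before time $0$ contributes at most a constant times $\int_t^\infty m=E(t)$, so it is covered by $\rho$.

**Definition 5.2.** Consider a finite-dimensional system
$$\mathcal D(\hat x,w)=G(\hat x,w,y,u)\quad\text{with initial value }(\hat x_0,0).$$
Assume that $G$ is locally Lipschitz and that the system has a unique solution on $[0,T]$ for every $T$, every $\hat x_0$ and all continuous $y$ and $u\in\mathcal U$. It is a *robust Mittag-Leffler observer of level $\rho_0$* if there are $\sigma_0,C>0$ such that
$$|\hat x(t)-x(t)|\le C\big(|\hat x_0-x_0|+\rho\big)\,E_\alpha\Big(-\frac{\beta t^\alpha}{1+a}\Big)+C\sigma\tag{5.2}$$
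for every $\hat x_0\in\mathbb R^n$ and every $(\rho_0,\sigma_0)$-admissible motion, of any duration.

For $\rho=\sigma=0$, this is the estimate sought in [1, Section 6]. It includes the requirement that $\hat x_0=x_0$ implies $\hat x\equiv x$.

**Theorem 5.1.** *Under (A1) and (A2), the following statements are equivalent.*

1. *System (3.1) is observable from the past on $\Omega$.*
2. *For every $\rho_0>0$ it has a robust Mittag-Leffler observer of level $\rho_0$.*
3. *For every $\rho_0>0$ there are constants $\sigma_0,C>0$, a function $\gamma$ tending to zero at infinity, and a rule of any kind that assigns an estimate $\hat x(T)$ to $(y,u)|_{[0,T]}$, such that*
$$|\hat x(T)-x(T)|\le\gamma(T)+C\sigma$$
*for all $(\rho_0,\sigma_0)$-admissible motions on $[0,T]$.*

Statement 2 implies statement 3 by taking $\hat x_0=0$. The other two implications are proved below.

### 5.1. Necessity

Assume statement 3, with $\rho_0=1+\max_{\Omega\times U}|\psi|$. For $(x,u)\in\mathcal A$, translate its restriction to $[-T,0]$ onto $[0,T]$. This gives an admissible motion of size $(\rho_0,0)$ with $x_0=0$.

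Two ancient trajectories with the same input and output receive the same estimate. Hence $|x(0)-\tilde x(0)|\le2\gamma(T)$ for every $T$. Letting $T\to\infty$ and shifting in time, we obtain (O1).

Now let $\xi$ be as in (O2). Since $f$ and $h$ are $C^1$, we have, uniformly on $(-\infty,0]$,
$$x+\epsilon\xi-R\psi(x+\epsilon\xi,u)=o(\epsilon),\qquad h(x)-h(x+\epsilon\xi)=o(\epsilon).$$
So for small $\epsilon>0$, the function $x+\epsilon\xi$ with measured output $h(x)$ gives admissible motions of size $(\rho_0,o(\epsilon))$. They receive the same estimates as $x$. Therefore
$$\epsilon|\xi(0)|\le2\gamma(T)+o(\epsilon),$$
where the last term does not depend on $T$. Let $T\to\infty$ and then $\epsilon\to0$. We get $\xi(0)=0$, and (O2) follows by shifting. ∎

### 5.2. Design of the Observer

Assume statement 1 and fix $\rho_0$. The order of the following choices matters.

**Step 1: the gains.** Put
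$$c_0=\sup_{t\ge0}\frac{E(t/2)}{E(t)},\qquad\varepsilon=\frac{1-q}{8c_0}.$$
Take $p_j$ and $K_j$ from Lemma 4.2. Fix $C_1$ in (4.2) for all values of $K$, and for all $\Psi,H$ bounded by the Lipschitz constants $1+L$ of $\psi$ and that of $h$.

**Step 2: the rough estimate.** Choose $\delta\in(0,1)$ so that
$$C_1\big(|\psi_x(z',u)-\psi_x(z,u)|+|h'(z')-h'(z)|\big)\le\varepsilon/2\tag{5.3}$$
whenever $\operatorname{dist}(z,\Omega)\le1$, $|z'-z|\le2\delta$ and $u\in U$. By Lemma 4.1, after enlarging the filter bank, there is a bounded Lipschitz $\Theta$ with $|\Theta(Z(\omega))-x(0)|<\delta$ on $\mathcal A$.

**Step 3: the waiting time.** There are $\sigma_0\in(0,1)$ and $T_0$ such that every $(\rho_0,\sigma_0)$-admissible motion satisfies, for $t\ge T_0$,
$$|\Theta(Z(t))-x(t)|\le\delta,\tag{5.4}$$
$$\big\|k[K(Z(t)),\,\psi_x(x,u)(t+\cdot),\,h'(x)(t+\cdot)]\big\|_{L^1(0,t)}\le\varepsilon.\tag{5.5}$$

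Otherwise, there are $(\rho_0,1/i)$-admissible motions that violate one of these inequalities at times $t_i\ge i$. Shift $t_i$ to $0$. By (A1) and Lemma 3.1, a subsequence converges to some $\omega\in\mathcal A$. The measured outputs are uniformly bounded and converge locally uniformly to the output of $\omega$. Hence $Z(t_i)\to Z(\omega)$. By (4.2) and dominated convergence, the left sides of (5.4) and (5.5) converge to the corresponding quantities for $\omega$. This contradicts the strict inequalities in Step 2 and Lemma 4.2.

**Step 4: the equations.** Let $\Pi_c$ be the nearest-point projection onto the closed ball with center $c$ and radius $\delta$. The solution of $\mathcal D\tau=1$ with initial value zero is strictly increasing. So there is a Lipschitz function $\chi=\chi(\tau)\in[0,1]$ that equals $0$ for $t\le T_0$ and $1$ for $t\ge T_0+1$. The observer is
$$\begin{aligned}
\mathcal D\hat x&=f(\check x,u)+\check x-\hat x,\\
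W_j&=p_j*\big(\check x-\hat x,\ h(\check x)-y\big),\\
\check x&=(1-\chi)\,\hat x+\chi\,\Pi_{\Theta(Z)}\Big(\hat x-\sum_jK_j(Z)W_j\Big).
\end{aligned}\tag{5.6}$$
By (2.4), $Z$ and the $W_j$ are linear functions of finitely many filter states. These states and $\tau$ make up $w$. Then $\check x$ is an explicit locally Lipschitz function of $(\hat x,w)$, and (5.6) has the form required in Definition 5.2.

We check solvability. The signals $Z$ and $\tau$ do not depend on the other states. By Lemma 2.1,
$$\hat x=R\psi(\check x,u)+\frac{E\hat x_0}{1+a}.\tag{5.7}$$
Substitution turns the last line of (5.6) into a fixed-point equation for $\check x$. The projection is nonexpansive, so Lemmas 2.2(a) and 2.2(c) give a unique solution on every interval.

### 5.3. Convergence of the Estimation Error

Fix an admissible motion and put
$$e=\check x-x,\qquad r=\frac{E(\hat x_0-x_0)}{1+a}-d,\qquad b(t)=\big(|\hat x_0-x_0|+\rho\big)E(t)+\sigma.$$
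Let $\Psi(t)$ and $H(t)$ be the averages of $\psi_x(\cdot,u(t))$ and $h'$ over the segment from $x(t)$ to $\check x(t)$. From (5.1) and (5.7),
$$\hat x-x=R(\Psi e)+r,\qquad W_j=p_j*\big(\mathcal Te-(r,\nu)\big).\tag{5.8}$$
Write $k_t=k[K(Z(t)),\Psi(t+\cdot),H(t+\cdot)]$. Then (4.1) gives the exact identity
$$\hat x-\sum_jK_jW_j-x=\frac{a\Psi e}{1+a}+\int_0^tk_t(s)e(t-s)\,ds+r+\sum_jK_j\,p_j*(r,\nu).\tag{5.9}$$
The first term on the right has norm at most $q|e|$. The last two have norm at most $Cb$, by Lemma 2.2(a).

**Bounded time intervals.** When $\chi>0$, inequality (5.4) shows that $x(t)$ lies in the ball onto which we project. Projection therefore does not increase the distance to $x(t)$. Using (5.8), (5.9) and (4.2), we obtain at all times
$$|e|\le q|e|+C\,m*|e|+Cb.$$
Lemma 2.2(b) and the inequality $b(0)\le b(t)/E(t)$ give, for each fixed $T'$,
$$|e(t)|\le C_{T'}\,b(t)\qquad\text{for }t\le T'.\tag{5.10}$$
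If $b\equiv0$, this shows that $e\equiv0$. Assume from now on that $b>0$.

**Large times.** For $t\ge T_0+1$, both $x(t)$ and $\check x(t)$ lie in the same ball, so $|e(t)|\le2\delta$. For $s\le t-T_0-1$, compare $k_t(s)$ with the kernel in (5.5), using (4.2) and (5.3). For larger $s$, use $|k_t|\le C_1m$. This gives
$$\|k_t\|_{L^1(0,t)}\le\varepsilon+\varepsilon/2+C_1E(t-T_0-1),$$
which is at most $2\varepsilon$ for large $t$. Splitting the next integral at $t/2$, we find
$$\int_0^t|k_t(s)|E(t-s)\,ds\le2\varepsilon E(t/2)+C_1m(t/2)\int_0^{t/2}E\le\frac{1-q}4E(t)+Ct^{-2\alpha}.$$
Since $t^{-2\alpha}=o(E(t))$, there is a time $T_1\ge T_0+1$, independent of the motion and of $\hat x_0$, such that
$$\int_0^t|k_t(s)|\,b(t-s)\,ds\le\frac{1-q}2\,b(t)\qquad\text{for }t\ge T_1.$$
For these $t$ we have $\chi=1$, and (5.9) yields
$$(1-q)|e(t)|\le\int_0^t|k_t(s)|\,|e(t-s)|\,ds+Cb(t).$$

Let $S$ be the maximum of $|e|/b$ over the interval of the motion. The last two inequalities and (5.10) imply
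$$S\le\max\Big\{C_{T_1},\ \frac S2+\frac C{1-q}\Big\}.$$
Thus $|e|\le Cb$ with a uniform constant. By (5.8) and Lemma 2.2(a), $|\hat x-x|\le Cb$. This is (5.2), and the proof of Theorem 5.1 is complete. ∎

**Remark 5.1.** The rate cannot be improved in this class of motions. Suppose that an exact solution $x$ stays in $\Omega$ for all time, and let $v$ be a unit vector. Then $x+\epsilon Ev$, with the same measured output, is a motion of size $(C\epsilon,0)$. No estimator has error $o(t^{-\alpha})$ for both.

## 6. Observers for Generic Systems

We now show that the condition in Theorem 5.1 is typical. In Sections 6.1 and 6.2 we add the following assumption.

**(A3)** The maps $f,h$ and the inputs are $C^\infty$, and $\sup_{u\in\mathcal U}\|u^{(j)}\|_\infty<\infty$ for each $j$.

We write $C_b^\infty$ for the Fréchet space of smooth functions that are bounded together with each of their derivatives.

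### 6.1. Three Properties of the Memory

**Lemma 6.1.** *If $(x,u)\in\mathcal A$, then $x$ is $C^1$ on $(-\infty,0)$.*

**Proof.** Let $G=\psi(x,u)$. The equation $x-af(x,u)=m*G$ expresses $x$ as a smooth function of $(m*G,u)$. Suppose that $G$ is uniformly Hölder with exponent $\gamma\in[0,1)$, where $\gamma=0$ means bounded. Extend $m$ by zero. For $\theta>0$ and $t+\theta\le0$,
$$(m*G)(t+\theta)-(m*G)(t)=\int_{-\theta}^\infty\big[m(s+\theta)-m(s)\big]\big[G(t-s)-G(t)\big]ds.$$
The region $|s|\le\theta$ contributes $O(\theta^{\alpha+\gamma})$. For $s>\theta$, the integrand is bounded by $C\theta s^{-1}m(s)\min(s^\gamma,1)$.

If $\alpha+\gamma<1$, it follows that $m*G$, and hence $x$ and $G$, are Hölder with exponent $\alpha+\gamma$. After finitely many steps, lowering an exponent slightly if necessary, we reach $\alpha+\gamma>1$. The right difference quotients then converge uniformly to the continuous function $\int_0^\infty m'(s)[G(t-s)-G(t)]\,ds$. So $m*G$ and $x$ are $C^1$. ∎

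**Lemma 6.2.** *A bounded continuous solution of $\xi=R(\Psi_\omega\xi)$ that vanishes on an interval vanishes identically.*

**Proof.** Let $\xi=0$ on $(t_1,t_2)$ and put $G(s)=(\Psi_\omega\xi)(t_1-s)$ for $s\ge0$. By (2.2), for $0<t<t_2-t_1$,
$$0=\int_0^\infty m(t+s)G(s)\,ds=\int_0^\infty e^{-\theta t}w_1(\theta)\widehat G(\theta)\,d\theta.$$
Here $w_1\widehat G$ is integrable, because $|\widehat G(\theta)|\le C/\theta$ and $\int w_1(\theta)\theta^{-1}d\theta=1$. By analyticity, the identity holds for all $t>0$. Uniqueness of the Laplace transform, used twice, gives $G=0$. Hence $\xi=0$ before $t_2$. Lemma 2.2(b) gives $\xi=0$ afterwards. ∎

Call a set of continuous functions on a compact interval *thin* if, for every $\gamma>0$ and all small $\eta$, it can be covered by $\exp(C_\gamma\eta^{-\gamma})$ sets of diameter $\eta$ in the uniform norm. A bounded subset of $C^j[0,1]$ can be covered by $\exp(C\eta^{-1/j})$ such sets [21]. So, by (A3), the inputs form a thin set on each compact interval. Finite products of thin sets are thin.

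**Lemma 6.3.** *For fixed $M,T>0$, the functions*
$$\varrho(t)=\int_0^\infty m(t+s)G(s)\,ds,\qquad0\le t\le T,\quad\|G\|_\infty\le M,$$
*form a thin set.*

**Proof.** Since $m$ decreases, $|\varrho(t)-\varrho(0)|\le M\int_0^tm\le Ct^\alpha$. It is therefore enough to approximate $\varrho$ on $[c\eta^{1/\alpha},T]$ for a small constant $c$.

Lemma 2.2(a) gives $t^j|\varrho^{(j)}(t)|\le C_j$ for every $j$. Thus all derivatives of $\varrho$ with respect to $\log t$ are bounded, on an interval of length $O(\log(1/\eta))$. The logarithm of the covering number is then at most $C_j\eta^{-1/j}\log(1/\eta)$, for every $j$. ∎

### 6.2. The Genericity Theorem

We consider two ways in which a scalar function $g\in C_b^\infty(\mathbb R^n)$ may perturb the system.

- **(S)** The sensor changes: $h_1$ is replaced by $h_1+g$.
- **(F)** The sensor is fixed, with $h_1(x)=x_1$, and $f_1$ is replaced by $f_1+g$.

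**Theorem 6.1.** *Assume (A1)–(A3), and let (3.1) be observable at rest on $\Omega$. In either case (S) or (F), there is an open neighborhood $\mathcal N$ of zero in $C_b^\infty(\mathbb R^n)$ such that the perturbed system is observable from the past for an open dense set of $g\in\mathcal N$. For these $g$ it has robust Mittag-Leffler observers of every level.*

The idea is that a failure of observability lets one read part of $g$ from the input and the memory terms. These data are thin, whereas a ball of perturbations is not.

**Proof.** By Lemma 3.2, we can choose $\mathcal N$ so that all the perturbed systems are observable at rest and satisfy (A2) with a common $L$. Openness also follows from Lemma 3.2. For density we use the Baire theorem.

**Step 1: the bad sets.** Take intervals $I=[-T,0]$ and $J=[c,c']$ of positive length, a vector $\ell$, and a closed ball $Q$, all with rational data. Let $2Q$ be the concentric open ball of twice the radius. For each such choice we define two subsets of $\mathcal N$, using trajectories of the system perturbed by $g$.

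- *Type 1.* There are ancient trajectories $(x,u),(\tilde x,u)$ with the same output on $(-\infty,0]$ such that
$$x(I)\subset Q,\qquad\tilde x(I)\cap2Q=\emptyset,\qquad\ell\cdot x(I)\supset J.$$
- *Type 2.* There are an ancient trajectory $(x,u)$ and a solution $\xi$ of the two equations in (O2) such that
$$\|\xi\|_\infty\le1,\qquad\ell\cdot\xi\ge1\text{ on }I,\qquad\ell\cdot x(I)\supset J.$$

We call these functions a *witness* for $g$. There are countably many bad sets, and each is closed in $\mathcal N$ by Lemma 3.1.

They contain every $g$ for which observability from the past fails. Suppose that (O1) fails. If $\dot x$ and $\dot{\tilde x}$ both vanished on the nonempty open set $\{t<0:x(t)\ne\tilde x(t)\}$, continuity would force both trajectories to be constant. Observability at rest excludes this. So, after exchanging them if necessary, there is a time at which $x\ne\tilde x$ and $\dot x\ne0$. Shifting this time to $0$ gives a witness of type 1.

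Suppose that (O2) fails, with $\|\xi\|_\infty=1$. Then $x$ is not constant. By Lemmas 6.1 and 6.2, there is a time at which $\dot x\ne0$ and $\xi\ne0$. Choose a rational $\ell$ with $\ell\cdot\dot x\ne0$ and $\ell\cdot\xi>1$ at that time. Shifting gives a witness of type 2.

**Step 2: many perturbations.** Suppose that a bad set has an interior point, and absorb that point into $(f,h)$. Then, for some $r\ge2$, every $g\in C_b^\infty$ with small $C^r$ norm has a witness.

For type 1, take a smooth function $\zeta$ that equals $1$ on $Q$ and is supported in $2Q$. For type 2, take $\zeta=1$. Fix a nonzero $\vartheta\in C_c^\infty(0,1)$. Consider the $2^N$ functions
$$g(x)=\zeta(x)\varphi(\ell\cdot x),\qquad\varphi(s)=N^{-r-1}\sum_{j=0}^{N-1}\epsilon_j\,\vartheta\Big(N\frac{s-c}{c'-c}-j\Big),\quad\epsilon_j\in\{0,1\}.$$
Their $C^r$ norms are $O(1/N)$, so each has a witness when $N$ is large. Let $\Delta$ denote the difference between quantities that belong to two distinct members of this family. Then
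$$\|\Delta\varphi\|_{C(J)}\asymp N^{-r-1},\qquad\|\Delta\varphi'\|_{C(J)}\asymp N^{-r}.\tag{6.1}$$

Each of the functions $x,\tilde x,\xi$ in a witness solves an equation $v=RG$, with $G$ bounded independently of $N$. On $I$ this equation reads
$$v=R(G\mathbf 1_I)+\frac1{1+a}\int_{-\infty}^{-T}m(\cdot-s)G(s)\,ds.\tag{6.2}$$
The *data* of a witness are $u|_I$ and the last terms in its equations (6.2). By Lemma 6.3, all data lie in one thin set.

Put $\eta=N^{-r-2}$. This thin set is covered by $\exp(C\sqrt N)$ sets of diameter $\eta$. For large $N$, two distinct members of the family therefore have witnesses whose data differ by at most $\eta$. We show that this contradicts (6.1). All estimates below are on $I$, with constants independent of $N$.

**Step 3: type 1.** In case (S) the dynamics do not depend on $g$. Equation (6.2) and Lemma 2.2(b) give $\Delta x=O(\eta)$ and $\Delta\tilde x=O(\eta)$. Equality of the outputs gives
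$$\varphi(\ell\cdot x)=h_1(\tilde x)-h_1(x).$$

In case (F), $\tilde x(I)$ avoids the support of $g$, so again $\Delta\tilde x=O(\eta)$. Since $x_1=\tilde x_1$, we have $\Delta x_1=O(\eta)$. The equations for $x_2,\dots,x_n$ do not contain $g$, so Lemma 2.2(b) gives $\Delta x=O(\eta)$. Moreover, $x_1=\tilde x_1$ on the whole half-line implies $\mathcal Dx_1=\mathcal D\tilde x_1$, by Lemma 2.4. Hence
$$\varphi(\ell\cdot x)=f_1(\tilde x,u)-f_1(x,u).$$

In both cases $\Delta[\varphi(\ell\cdot x)]=O(\eta)$. The functions $\varphi$ are uniformly Lipschitz, and $\ell\cdot x(I)\supset J$. Therefore $\|\Delta\varphi\|_{C(J)}=O(N^{-r-2})$, contrary to (6.1).

**Step 4: type 2.** In both cases, (6.2) gives
$$\Delta x=O(\eta+\|\Delta\varphi\|_\infty)=O(N^{-r-1}).$$
In case (S), the variational equation does not contain $g$. In case (F), we have $\xi_1=0$, and the equations for $\xi_2,\dots,\xi_n$ do not contain $g$. Thus $\Delta\xi=O(N^{-r-1})$ in both cases.

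The output condition in case (S), and the equation $\mathcal D\xi_1=0$ in case (F), give respectively
$$\varphi'(\ell\cdot x)=-\frac{h_1'(x)\xi}{\ell\cdot\xi},\qquad\varphi'(\ell\cdot x)=-\frac{\partial_xf_1(x,u)\xi}{\ell\cdot\xi}.$$
The denominators are at least $1$, and the functions $\varphi'$ are uniformly Lipschitz. Therefore $\|\Delta\varphi'\|_{C(J)}=O(N^{-r-1})$, contrary to (6.1).

Every bad set is thus nowhere dense, and the theorem follows. ∎

### 6.3. The Number of Sensors

For systems without inputs, observability at rest is a matter of linear algebra. Put
$$\lambda(s)=\frac{s^\alpha}{\beta+as^\alpha},\qquad\Lambda=\{\lambda(s):\operatorname{Re}s\ge0\}.$$
For the Caputo derivative, $\Lambda$ is the closed sector $|\arg\lambda|\le\alpha\pi/2$, including $0$. For the ABC derivative, it is a bounded lens.

**Lemma 6.4.** *A system without inputs is observable at rest if and only if both of the following hold:*

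- *$h$ is injective on the zeros of $f$ in $\Omega$;*
- *at each such zero $x_*$, no complex eigenvector of $f'(x_*)$ with eigenvalue in $\Lambda$ lies in $\ker h'(x_*)$.*

**Proof.** The constant trajectories are the zeros of $f$, so the first condition is (O1) at rest. Let $A=f'(x_*)$ and $H=h'(x_*)$. The Laplace symbol of $R$ is $1/(1+\lambda(s))$.

If $Av=\lambda(s)v$ and $Hv=0$, with $v\ne0$ and $\operatorname{Re}s\ge0$, then the real or imaginary part of $e^{st}v$ violates (O2).

Conversely, suppose that the second condition holds, and let $\mathcal D\xi=A\xi$ and $H\xi=0$. Applying $\mathcal D$ repeatedly gives $HA^j\xi=0$ for all $j$. So $\xi$ takes values in the unobservable subspace of $(A,H)$, on which $A$ has no eigenvalue in $\Lambda$. On that subspace,
$$\xi-(I-aA)^{-1}(I+A)\,m*\xi=0.$$
The symbol of the left side is $(1+a)(I-aA)^{-1}(\lambda(s)I-A)/(1+\lambda(s))$, which is invertible for $\operatorname{Re}s\ge0$. The Paley-Wiener theorem gives $\xi=0$. ∎

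**Corollary 6.1.** *Let $f$ be a smooth vector field without inputs that satisfies (A2), and let $\Omega$ be compact. Call a system good if it has robust Mittag-Leffler observers of every level on $\Omega$.*

*(a) Suppose that $f$ has finitely many zeros in $\Omega$. Let $n_*$ be the largest geometric multiplicity of an eigenvalue in $\Lambda$ of $f'$ at these zeros, with $n_*=1$ if there is no such eigenvalue. If $n_y\ge n_*$, the system is good for an open dense set of $h\in C_b^\infty(\mathbb R^n,\mathbb R^{n_y})$. If $1\le n_y<n_*$, it is good for no $h$ satisfying (A2).*

*(b) Consider the fields $f+g$, with $g\in C_b^\infty(\mathbb R^n,\mathbb R^n)$, that satisfy (A2). For an open dense set of them, each of the $n$ scalar outputs $y=x_i$ gives a good system.*

**Proof.** (a) The values and derivatives of $h$ at finitely many points can be perturbed independently. A generic real matrix with $n_y$ rows is injective on a given complex subspace of dimension at most $n_y$. So, if $n_y\ge n_*$, the sensors that satisfy Lemma 6.4 are dense. Theorem 6.1 in case (S) gives density of the good sensors, and Lemma 3.2 gives openness. If $n_y<n_*$, some eigenspace meets $\ker h'(x_*)$ nontrivially, and Theorem 5.1 shows that the system is not good.

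(b) Take $i=1$. By Sard's theorem, adding a small constant makes all zeros nondegenerate, so that only finitely many lie in $\Omega$. Small perturbations near these zeros make their first coordinates distinct and their linearizations observable from $x_1$, without creating new zeros. The system is then observable at rest. Apply Theorem 6.1 in case (F) and Lemma 3.2. Finally, intersect the open dense sets obtained for $i=1,\dots,n$. ∎

### 6.4. Two Examples

Conditions (O1) and (O2) can also be checked directly.

**Triangular systems.** Consider the triangular form of [1, Section 6.2], under (A1) and (A2). Let $e$ be the difference of two ancient trajectories with the same input and output, or a variation as in (O2). Then $e_1=0$. If $e_1=\dots=e_j=0$ with $j<n$, the $j$-th equation gives $e_{j+1}=\mathcal De_j=0$. So these systems are observable from the past on every compact set.

**The Rössler system.** Take the Caputo derivative, positive constants $c_1,c_2,c_3$, and
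$$\mathcal Dx_1=-x_2-x_3,\qquad\mathcal Dx_2=x_1+c_1x_2,\qquad\mathcal Dx_3=c_2+x_3(x_1-c_3),\qquad y=x_1.$$
We cut the field off outside a neighborhood of $\Omega$.

On the plane $x_1=c_1+c_3$, every multiple $v$ of $(0,1,-1)$ satisfies $h(x+v)=h(x)$ and $f(x+v)-f(x)=c_1v$. Output injection vanishes on such errors, and $v^\top P\,(f(x+v)-f(x))>0$ for every $P>0$ and $v\ne0$. So the usual design with a constant quadratic Lyapunov function fails on any open region that meets this plane.

Nevertheless, Theorem 5.1 applies. With $e$ as in the first example, we have
$$e_3=-e_2,\qquad\mathcal De_2=c_1e_2,\qquad\mathcal De_3=(x_1-c_3)e_3.$$
It follows that $(x_1-c_1-c_3)e_2=0$.

We claim that $e_2$ is a multiple of $e^{s_0t}$, where $s_0=c_1^{1/\alpha}$. Its equation is $e_2=k*e_2$ with $k=(1+c_1)m$. Put $k_1(t)=\int_t^\infty e^{-s_0(\theta-t)}k(\theta)\,d\theta$, which is integrable. Then
$$\frac{s^\alpha-c_1}{s^\alpha+1}=1-\widehat k(s)=\frac{s-s_0}{s+1}\Big(1-\widehat k(s)+(1+s_0)\widehat k_1(s)\Big).$$
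The last factor has no zero for $\operatorname{Re}s\ge0$, so the Paley-Wiener theorem removes it. What remains is $e_2=(1+s_0)\,e^{-t}*e_2$, which gives $\dot e_2=s_0e_2$.

If $e_2\not\equiv0$, then $e_2$ never vanishes, and so $x_1\equiv c_1+c_3$. The first equation gives $x_2+x_3\equiv0$. Adding the other two gives $0=c_1+c_2+c_3$, which is impossible. Hence $e\equiv0$. The system therefore has robust Mittag-Leffler observers on every compact set, for every $0<\alpha<1$.

## 7. Conclusion

Under (A1) and (A2), a nonlinear system with the Atangana-Baleanu or the Caputo derivative has robust Mittag-Leffler observers of every level on a compact set exactly when it is observable from the past there. The observers use the same derivative as the plant and tolerate an unknown bounded prehistory. They require no canonical form, Lyapunov function or chain rule. Under (A3), an arbitrarily small perturbation turns observability at rest into observability from the past.

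The construction proves existence and gives no bound on the number of auxiliary filters. We do not know whether this number can be bounded in terms of $n$, or whether Theorem 5.1 extends to all bounded measurable inputs.

## References

[1] O. Martínez-Fuentes, S. M. Delfín-Prieto, Stability of fractional nonlinear systems with Mittag-Leffler kernel and design of state observers, arXiv:2009.06870 (2020).

[2] A. Atangana, D. Baleanu, New fractional derivatives with nonlocal and non-singular kernel: theory and application to heat transfer model, Thermal Science 20 (2016).

[3] Y. Li, Y. Q. Chen, I. Podlubny, Mittag-Leffler stability of fractional order nonlinear dynamic systems, Automatica 45 (2009).

[4] D. Matignon, B. d'Andréa-Novel, Some results on controllability and observability of finite-dimensional fractional differential systems, Proc. CESA, Lille (1996).

[5] K. Balachandran, V. Govindaraj, M. Rivero, J. A. Tenreiro Machado, J. J. Trujillo, Observability of nonlinear fractional dynamical systems, Abstr. Appl. Anal. (2013), 346041.

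[6] I. N'Doye et al., Robust fractional-order proportional-integral observer for synchronization of chaotic fractional-order systems, IEEE/CAA J. Autom. Sinica 6 (2019).

[7] I. Basdouri, S. Kasmi, J. Lerbet, Practical Mittag-Leffler stability of quasi-one-sided Lipschitz fractional order systems, Arch. Control Sci. 33 (2023).

[8] O. Martínez-Fuentes, R. Martínez-Guerra, A novel Mittag-Leffler stable estimator for nonlinear fractional-order systems: a linear quadratic regulator approach, Nonlinear Dyn. 94 (2018).

[9] O. Martínez-Fuentes, R. Martínez-Guerra, A high-gain observer with Mittag-Leffler rate of convergence for a class of nonlinear fractional-order systems, Commun. Nonlinear Sci. Numer. Simul. 79 (2019).

[10] N. Kazantzis, C. Kravaris, Nonlinear observer design using Lyapunov's auxiliary theorem, Systems Control Lett. 34 (1998).

[11] V. Andrieu, L. Praly, On the existence of a Kazantzis-Kravaris/Luenberger observer, SIAM J. Control Optim. 45 (2006).

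[12] V. Andrieu, Convergence speed of nonlinear Luenberger observers, SIAM J. Control Optim. 52 (2014).

[13] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898, Springer (1981).

[14] D. Aeyels, Generic observability of differentiable systems, SIAM J. Control Optim. 19 (1981).

[15] J.-P. Gauthier, I. Kupka, Deterministic Observation Theory and Applications, Cambridge University Press (2001).

[16] N. D. Cong, H. T. Tuan, Generation of nonlocal fractional dynamical systems by fractional differential equations, J. Integral Equations Appl. 29 (2017).

[17] J. C. Robinson, A topological delay embedding theorem for infinite-dimensional dynamical systems, Nonlinearity 18 (2005).

[18] S. Boyd, L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985).

[19] T. A. Johansen, T. I. Fossen, The eXogenous Kalman filter (XKF), Int. J. Control 90 (2017).

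[20] D. Astolfi, R. Postoyan, D. Nešić, Uniting observers, IEEE Trans. Automat. Control 65 (2020).

[21] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).

[22] K. Diethelm, R. Garrappa, A. Giusti, M. Stynes, Why fractional derivatives with nonsingular kernels should not be used, Fract. Calc. Appl. Anal. 23 (2020).

[23] R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer (2014).

[24] G. Gripenberg, S.-O. Londen, O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press (1990).
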